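\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\DIS}{\operatorname{DIS}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\boldsymbol{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof for importance weighted active learning with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bad hypothesis can afford a noisy error estimate. We use this fact to give a
short proof of the generalization bound of Agarwal, Bottou, Dud\'ik and Langford
for importance weighted active learning with delayed updates. The analysis
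assigns each hypothesis a deterministic cap on its importance weights. One
Chernoff bound shows that the capped estimates are accurate, and one induction
shows that the caps are never exceeded. The algorithm is unchanged, the bound is
slightly sharper, and the delays may depend arbitrarily on the past. A label
complexity bound with explicit constants follows in a few more lines.
\end{abstract}

\section{Introduction}

Active learning can be used to parallelize training: many nodes select
informative examples, and only those examples are used to update the model. In
such a system the selection is made by a model that lags behind the data.
Agarwal, Bottou, Dud\'ik and Langford~\cite{ABDL13}, who proposed this design,
studied the effect of the lag on importance weighted active learning
(IWAL)~\cite{BDL09} with the query rule of Beygelzimer, Hsu, Langford and
Zhang~\cite{BHLZ10}. Their main theorem says that a learner which has received
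the outcomes of $n$ rounds has essentially the excess risk guarantee of a passive
learner with $n$ labels.

The proof in~\cite{ABDL13} consists of adjustments to the one in~\cite{BHLZ10},
and we know of no other proof for this query rule. In full, it has three stages.
The first is a deviation inequality whose width depends on the largest importance
weight, which is random. This takes a martingale bound for the query coins, a
union bound over dyadic ranges of the weight, and a separate Hoeffding bound for
the data. The second is an induction showing that the $n$th query probability is
at least $n^{-n}$, which limits the number of ranges. The third shows that the
query probabilities were at least $1/2$ wherever the learned hypothesis differs
from the optimal one. Later analyses of importance weighted active learning, such
as~\cite{HAHLS15,FF26}, concern algorithms with an explicit floor on the nonzero
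query probabilities, which this rule does not impose.

Our proof rests on the observation that \emph{the largest relevant weight can be
bounded in advance}. Let $\sqrt{\eps}$ be the target accuracy. A hypothesis with
excess risk $r$ only needs to be estimated to within
$\Delta=\max\{\sqrt{\eps},r/2\}$, and weights as large as $2\Delta^2/\eps$ allow
this accuracy. We therefore analyze an estimator whose weights are capped at that
level. Since the cap is not random, an ordinary Chernoff bound applies. An
induction then shows that the query rule respects the cap, so the capped
estimator is the real one. The random-width inequality, the dyadic ranges, the
second concentration bound and the $n^{-n}$ estimate are no longer needed. The
only probabilistic tools are Markov's inequality and the union bound.

Several ingredients come from earlier work. Controlling the variance for each
hypothesis by its own regret, inductively over time, is the method of Agarwal et
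al.~\cite{AHKLLS14} for contextual bandits, which builds on Dud\'ik et
al.~\cite{DHKKLRZ11}. Huang et al.~\cite{HAHLS15} brought it to active learning
with a different algorithm. Comparing a hypothesis with the two empirical
minimizers of an earlier round is a step from~\cite{BHLZ10}, as is the strategy
for label complexity. The exponential moment calculation is the standard one for
Freedman-type inequalities, in the form used in~\cite{BLLRS11}, and altering a
martingale where its increments would be too large is a classical device. Our
contribution is the choice of cap that lets these pieces fit together directly.

Section~\ref{sec:setup} describes the algorithm, and Section~\ref{sec:analysis}
states the guarantees. Appendix~\ref{app:gen} contains the entire proof of the
main theorem, and Appendix~\ref{app:label} treats label complexity.

\section{Importance weighted active learning}
\label{sec:setup}

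\subsection{Setting}

Let $\cH$ be a finite class of binary classifiers. As in~\cite{BHLZ10}, we assume
that its members are not unanimous at any point, so that the algorithm is well
defined. For a data distribution $\mathcal{D}$, write
$\err(h)=\P_{(X,Y)\sim\mathcal{D}}(h(X)\ne Y)$, and let $h^*$ minimize $\err$ over
$\cH$.

In round $t$ the learner sees $X_t$ and chooses a probability $P_t$ of querying
the label $Y_t$. The indicator of a query is $Q_t$. Because of a delay
$\tau(t)\in\{1,\dots,t\}$, the learner can use only the first $n_t=t-\tau(t)$
rounds. From this sample $S_t$ it computes
\[
  \err(h,S_t)=\frac1{n_t}\sum_{s=1}^{n_t}\frac{Q_s}{P_s}\,\ind{h(X_s)\ne Y_s}.
\]
Let $\cF_{t-1}$ record everything determined before $X_t$ is drawn, including
$\tau(t)$. The pair $(X_t,Y_t)\sim\mathcal{D}$ is independent of $\cF_{t-1}$, and
given $\cF_{t-1}$, $X_t$ and $Y_t$, the coin $Q_t$ has mean $P_t$. Thus the delays
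may be deterministic, random, or chosen in response to the past, and $n_t$ need
not be monotone.

\subsection{Algorithm}

Fix $\delta\in(0,1)$, let $c_1=5+2\sqrt2$ and $c_2=5$, and set
\begin{equation}
\label{eq:C0}
  \eps_n=\frac{C_0\log(n+1)}{n},
  \qquad\text{where}\quad C_0\ge 8\log_2(8|\cH|/\delta).
\end{equation}
The sequence $\eps_n$ is decreasing. Condition~\eqref{eq:C0} admits every value of
$C_0$ covered by the earlier proofs. Those need
$n\eps_n\ge16\log(2(3+n\log_2n)n(n+1)|\cH|/\delta)$ for all $n$, which at $n=1$
already gives $C_0\ge16\log_2(12|\cH|/\delta)$.

Algorithm~\ref{alg:iwal} is Algorithm~3 of~\cite{ABDL13}.\footnote{The pseudocode
there has the two terms of $G_t$ in the opposite order. We use the nonnegative
gap, in agreement with the appendix of~\cite{ABDL13} and with~\cite{BHLZ10}.}
Ties are broken by any fixed rule. The right side of~\eqref{eq:query} decreases
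continuously from $\infty$ to $\sqrt{\eps_{n_t}}+\eps_{n_t}$ on $(0,1]$, so the
solution exists and is unique.

\begin{algorithm}[ht]
\small
\begin{algorithmic}
  \FOR{$t=1,2,\ldots$}
    \IF{$n_t=0$}
      \STATE Set $P_t=1$.
    \ELSE
      \STATE Choose $h_t$ minimizing $\err(h,S_t)$ over $\cH$.
      \STATE Choose $h_t'$ minimizing $\err(h,S_t)$ over those $h\in\cH$ with
        $h(X_t)\ne h_t(X_t)$.
      \STATE Set $G_t=\err(h_t',S_t)-\err(h_t,S_t)$.
      \STATE If $G_t\le\sqrt{\eps_{n_t}}+\eps_{n_t}$, set $P_t=1$. Otherwise let
        $P_t\in(0,1)$ solve
        \begin{equation}
        \label{eq:query}
          G_t=\Bigl(\frac{c_1}{\sqrt{P_t}}-c_1+1\Bigr)\sqrt{\eps_{n_t}}
             +\Bigl(\frac{c_2}{P_t}-c_2+1\Bigr)\eps_{n_t}.
        \end{equation}
    \ENDIF
    \STATE Draw $Q_t\sim\mathrm{Bernoulli}(P_t)$ and request $Y_t$ if $Q_t=1$.
  \ENDFOR
\end{algorithmic}
\caption{Delayed IWAL}
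\label{alg:iwal}
\end{algorithm}

\section{Active learning with arbitrary delays}
\label{sec:analysis}

\subsection{Generalization error bound}

The main result is the following, proved in Appendix~\ref{app:gen}.

\begin{theorem}
\label{thm:gen}
With probability at least $1-\delta$, simultaneously for all $t$ with $n_t\ge1$,
\[
  0\le\err(h_t)-\err(h^*)
   \le\err(h_t,S_t)-\err(h^*,S_t)+\sqrt{\frac{C_0\log(n_t+1)}{n_t}}.
\]
In particular, $\err(h_t)-\err(h^*)\le\sqrt{C_0\log(n_t+1)/n_t}$.
\end{theorem}

This implies Theorem~1 of~\cite{ABDL13}, which has the larger remainder
$\sqrt{2\eps_{n_t}}+2\eps_{n_t}$ in place of $\sqrt{\eps_{n_t}}$. Taking
$\tau\equiv1$ also recovers Theorem~2 of~\cite{BHLZ10}.

If no delay exceeds $B$, as when examples arrive in batches of size $B$, then
$n_t\ge t-B$. With probability at least $1-\delta$ we then have, for all $t>B$,
\[
  \err(h_t)-\err(h^*)\le\sqrt{\frac{C_0\log(t-B+1)}{t-B}}.
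\]
For random delays with $\P(\max_{s\le t}\tau(s)>B_t)\le\delta$, a union bound gives
the same inequality at time $t$, with $B_t$ for $B$ and with probability at least
$1-2\delta$.

\subsection{Label complexity}

Let $\DIS(h^*,\rho)$ be the set of points $x$ at which some $h\in\cH$ with
$\P(h(X)\ne h^*(X))\le\rho$ differs from $h^*$. Hanneke's \emph{disagreement
coefficient}~\cite{Hanneke07} is
\[
  \theta=\sup_{\rho>0}\frac{\P(X\in\DIS(h^*,\rho))}{\rho}.
\]
We measure the expected number of queries by
$N_t=\sum_{s=1}^t\E[Q_s\mid\cF_{s-1}]$. The next bound follows from
Lemma~\ref{lem:label} in Appendix~\ref{app:label}.

\begin{theorem}
\label{thm:label}
With probability at least $1-\delta$, simultaneously for all $t\ge1$,
\[
  N_t\le\sum_{s=1}^t\min\bigl\{1,\;2\theta\err(h^*)+52\,\theta\sqrt{\eps_{n_s}}\bigr\},
\]
where a round with $n_s=0$ contributes $1$. In particular, if $n_s\ge1$ for all
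$s\ge2$, then
\begin{equation}
\label{eq:label}
  N_t\le1+2\theta\err(h^*)\,(t-1)+52\,\theta\sum_{s=2}^t\sqrt{\eps_{n_s}}.
\end{equation}
\end{theorem}

For delays bounded by $B<t$, we charge $1$ for each of the first $B$ rounds and use
$\sum_{m\le M}m^{-1/2}\le2\sqrt M$ for the others. This gives
\[
  N_t\le B+2\theta\err(h^*)\,(t-B)+104\,\theta\sqrt{C_0(t-B)\log t}.
\]
For random delays the same holds with $B_t$ for $B$, with probability at least
$1-2\delta$. These bounds imply both label complexity corollaries
of~\cite{ABDL13}.

Theorem~2 of~\cite{ABDL13} is printed with $n_t$ where~\eqref{eq:label} and those
corollaries have $t-1$, and with remainder
$O(\theta\sum_s(\sqrt{\eps_{n_s}}+\eps_{n_s}))$. The sum in~\eqref{eq:label} is at
least $\sqrt{C_0(t-1)\log t}$, so the printed form follows whenever
$\tau(t)=O(\sqrt{C_0t\log t})$. For unrestricted delays it can fail, as the example
at the end of Appendix~\ref{app:label} shows.

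\section{Conclusion}

The guarantees for delayed IWAL follow from one estimate: every excess risk $r$ is
measured to within $\max\{\sqrt{\eps_n},r/2\}$. The estimate at smaller sample
sizes bounds the importance weights, and that bound yields the estimate at the
current size. The argument uses only that each query decision is based on some
earlier prefix of the data, which explains why the pattern of delays does not
matter.

\begin{thebibliography}{9}

\bibitem{ABDL13}
A.~Agarwal, L.~Bottou, M.~Dud\'ik, and J.~Langford.
\newblock Para-active learning.
\newblock arXiv:1310.8243, 2013.

\bibitem{BDL09}
A.~Beygelzimer, S.~Dasgupta, and J.~Langford.
\newblock Importance weighted active learning.
\newblock In {\em ICML}, 2009.

\bibitem{BHLZ10}
A.~Beygelzimer, D.~Hsu, J.~Langford, and T.~Zhang.
\newblock Agnostic active learning without constraints.
\newblock In {\em NIPS}, 2010. arXiv:1006.2588.

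\bibitem{HAHLS15}
T.-K. Huang, A.~Agarwal, D.~Hsu, J.~Langford, and R.~E. Schapire.
\newblock Efficient and parsimonious agnostic active learning.
\newblock In {\em NIPS}, 2015. arXiv:1506.08669.

\bibitem{FF26}
F.~Futami and M.~Fujisawa.
\newblock Information-theoretic generalization bounds for sequential decision
  making.
\newblock arXiv:2605.12190, 2026.

\bibitem{AHKLLS14}
A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~E. Schapire.
\newblock Taming the monster: A fast and simple algorithm for contextual bandits.
\newblock In {\em ICML}, 2014. arXiv:1402.0555.

\bibitem{DHKKLRZ11}
M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and
  T.~Zhang.
\newblock Efficient optimal learning for contextual bandits.
\newblock In {\em UAI}, 2011.

\bibitem{BLLRS11}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire.
\newblock Contextual bandit algorithms with supervised learning guarantees.
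\newblock In {\em AISTATS}, 2011.

\bibitem{Hanneke07}
S.~Hanneke.
\newblock A bound on the label complexity of agnostic active learning.
\newblock In {\em ICML}, 2007.

\end{thebibliography}

\appendix

\section{Generalization bound for delayed IWAL}
\label{app:gen}

For $h\in\cH$, let $f_s(h)=\ind{h(X_s)\ne Y_s}-\ind{h^*(X_s)\ne Y_s}$. The excess
risk of $h$ and its estimate from the first $n$ rounds are
\[
  r(h)=\err(h)-\err(h^*)\in[0,1],
  \qquad
  \rhat_n(h)=\frac1n\sum_{s=1}^n\frac{Q_s}{P_s}f_s(h),
\]
so that $\rhat_{n_t}(h)=\err(h,S_t)-\err(h^*,S_t)$. Define the \emph{tolerance} and
the \emph{cap}
\[
  \Delta_n(h)=\max\Bigl\{\sqrt{\eps_n},\,\frac{r(h)}2\Bigr\},
  \qquad
  K_n(h)=\frac{2\Delta_n(h)^2}{\eps_n}=\max\Bigl\{2,\,\frac{r(h)^2}{2\eps_n}\Bigr\}.
\]
Both are deterministic, and $K_n(h)$ is nondecreasing in $n$. The \emph{capped
estimate} $\widetilde r_n(h)$ is obtained from $\rhat_n(h)$ by replacing $Q_s/P_s$
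with $1$ in every round where $1/P_s>K_n(h)$. It may involve unqueried labels,
which is harmless because it appears only in the analysis.

The first lemma does not depend on the query rule.

\begin{lemma}
\label{lem:chernoff}
Let $\cE$ be the event that $|\widetilde r_n(h)-r(h)|\le\Delta_n(h)$ for all $n\ge1$
and $h\in\cH$. Then $\P(\cE)\ge1-\delta$.
\end{lemma}

\begin{proof}
Fix $n$ and $h$, drop them from the notation, and let $W_1,\dots,W_n$ be the terms
averaged in $\widetilde r$. Given $\cF_{s-1}$, $X_s$ and $Y_s$, it is already decided
whether $W_s$ is $(Q_s/P_s)f_s$ or $f_s$. In both cases its conditional mean is $f_s$
and its conditional second moment is at most $K$. Hence
\[
  |W_s|\le K,\qquad \E[W_s\mid\cF_{s-1}]=r,\qquad \E[W_s^2\mid\cF_{s-1}]\le K.
\]
If $\Delta>3$, then $\Delta=\sqrt{\eps_n}$ and $K=2$, so
$|\widetilde r-r|\le3<\Delta$ surely. Otherwise let $\lambda=\pm\Delta/(2K)$, so that
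$|\lambda W_s|\le3/2$. Since $e^x\le1+x+x^2$ for $x\le3/2$,
\[
  \E[e^{\lambda W_s}\mid\cF_{s-1}]\le1+\lambda r+\lambda^2K\le e^{\lambda r+\lambda^2K}.
\]
Iterating gives $\E\,e^{\lambda n(\widetilde r-r)}\le e^{n\lambda^2K}$. By Markov's
inequality for each sign of $\lambda$,
\[
  \P(|\widetilde r-r|>\Delta)\le2e^{n\lambda^2K-n|\lambda|\Delta}
  =2e^{-n\Delta^2/(4K)}=2e^{-n\eps_n/8}=2(n+1)^{-C_0/8}.
\]
By~\eqref{eq:C0}, the sum of these bounds over $h$ and $n$ is at most
$2|\cH|\,2^{2-C_0/8}\sum_{n\ge1}(n+1)^{-2}\le\delta$.
\end{proof}

The second lemma is deterministic. It shows that on $\cE$ capping changes nothing.

\begin{lemma}
\label{lem:induction}
On $\cE$, for all $n\ge1$ and $h\in\cH$,
\begin{equation}
\label{eq:dev}
  |\rhat_n(h)-r(h)|\le\Delta_n(h).
\end{equation}
\end{lemma}

\begin{proof}
We use strong induction on $n$. It suffices to show that $1/P_s\le K_n(h)$ whenever
$s\le n$ and $h(X_s)\ne h^*(X_s)$. Indeed, $f_s(h)=0$ in all other rounds, so this
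gives $\rhat_n(h)=\widetilde r_n(h)$.

Take such a round $s$. We may assume $P_s<1$, and then $m=n_s$ satisfies $1\le m<n$.
One of $h$ and $h^*$ disagrees with $h_s$ at $X_s$, and is therefore a candidate for
$h_s'$. Since $\rhat_m(h^*)=0$, the induction hypothesis at $m$ gives
\begin{align*}
  \rhat_m(h_s')&\le\max\{\rhat_m(h),0\}\le r(h)+\Delta_m(h)\le3\Delta_m(h),\\
  \rhat_m(h_s)&\ge r(h_s)-\Delta_m(h_s)\ge-\sqrt{\eps_m}.
\end{align*}
Thus $G_s\le3\Delta_m(h)+\sqrt{\eps_m}$. Dropping the last term of~\eqref{eq:query},
which is positive, we get
\[
  c_1\sqrt{\eps_m/P_s}\le G_s+(c_1-1)\sqrt{\eps_m}\le(c_1+3)\Delta_m(h).
\]
As $c_1>7.5$, we have $(1+3/c_1)^2<2$. Therefore
$1/P_s\le2\Delta_m(h)^2/\eps_m=K_m(h)\le K_n(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Work on $\cE$ and let $n=n_t$. The choice of $h_t$ gives
$\rhat_n(h_t)\le\rhat_n(h^*)=0$, so by~\eqref{eq:dev},
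\[
  0\le r(h_t)\le\rhat_n(h_t)+\Delta_n(h_t)\le\Delta_n(h_t).
\]
Since $\Delta_n(h_t)>0$, it follows that $r(h_t)/2<\Delta_n(h_t)$, and so
$\Delta_n(h_t)=\sqrt{\eps_n}$. The display is now the statement of the theorem.
\end{proof}

\section{Label complexity lemma}
\label{app:label}

The estimate~\eqref{eq:dev} also bounds the chance of a query in a single round.

\begin{lemma}
\label{lem:label}
If $n=n_t\ge1$ and~\eqref{eq:dev} holds at $n$ for all $h\in\cH$, then
\[
  \E[Q_t\mid\cF_{t-1}]\le2\theta\err(h^*)+52\,\theta\sqrt{\eps_n}.
\]
\end{lemma}

\begin{proof}
Condition on $\cF_{t-1}$. This determines whether the assumption holds, and makes
$P_t$ a function of $X_t$. Let $u=\sqrt{\eps_n/P_t}\ge\sqrt{\eps_n}$, and let $g$ be
whichever of $h_t$ and $h_t'$ disagrees with $h^*$ at $X_t$.

We claim that $r(g)\le26u$. This is clear if $u>1$. If $u\le1$, both branches of the
query rule give $G_t\le c_1u+c_2u^2\le13u$. Moreover,
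$\rhat_n(g)\le\rhat_n(h_t)+G_t\le G_t$. So~\eqref{eq:dev} yields
$r(g)\le13u+\max\{u,r(g)/2\}$, which proves the claim.

The classifiers $g$ and $h^*$ disagree on a set of probability at most
$\err(g)+\err(h^*)\le2\err(h^*)+26u$. Hence, for $p\in(0,1)$, the inequality $P_t>p$
implies $X_t\in\DIS\bigl(h^*,\,2\err(h^*)+26\sqrt{\eps_n/p}\,\bigr)$. Consequently
\[
  \E[Q_t\mid\cF_{t-1}]=\int_0^1\P(P_t>p\mid\cF_{t-1})\,dp
  \le\theta\int_0^1\Bigl(2\err(h^*)+26\sqrt{\eps_n/p}\Bigr)dp
  =2\theta\err(h^*)+52\,\theta\sqrt{\eps_n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
On $\cE$, Lemma~\ref{lem:induction} lets us apply Lemma~\ref{lem:label} in every
round $s$ with $n_s\ge1$. Combine this with $Q_s\le1$ and sum over $s$.
\end{proof}

Finally, we show that $t-1$ in~\eqref{eq:label} cannot in general be replaced by
$n_t$. Let $\cH$ consist of the two constant classifiers, let the labels be fair
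coins, and fix $\delta<1/2$ and $C_0$. Then $\theta=1$, $\err(h^*)=1/2$ and
$r\equiv0$. On $\cE$, inequality~\eqref{eq:dev} gives $G_s\le\sqrt{\eps_{n_s}}$
whenever $n_s\ge1$, so every label is queried and $N_t=t$. Now take
$n_s=\min\{s-1,M\}$ and $t=M^2$. As $M\to\infty$,
\[
  1+2\theta\err(h^*)\,n_t
  +O\Bigl(\theta\sum_{s=2}^t\bigl(\sqrt{\eps_{n_s}}+\eps_{n_s}\bigr)\Bigr)
  =O\bigl(M^{3/2}\sqrt{\log M}\bigr)=o(t).
\]

\end{document}
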